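# A short proof of the approximation accuracy of spaCRT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spaCRT of Niu, Ray Choudhury, and Katsevich replaces the resampling in the distilled conditional randomization test (dCRT) by the Lugannani–Rice formula. Their main theorem says that the relative error of this replacement vanishes in probability. We give a short proof of that theorem under its original assumptions. Beyond calculus and basic properties of cumulant-generating functions, it uses only the classical Berry–Esseen inequality. A single estimate of the Lugannani–Rice correction term shows that both $p$-values are close to the same normal tail. The argument also gives an explicit finite-sample bound and a rate of convergence.

## 1 Introduction

Many scientific studies ask whether a predictor is related to a response after adjusting for covariates. Given observations $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, drawn independently from a law that may change with $n$, this means testing

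$$H_0:\ \mathbf X\perp\!\!\!\perp \mathbf Y\mid \mathbf Z .$$

The dCRT (Liu et al., 2022) obtains a $p$-value by resampling the predictor. The spaCRT (Niu, Ray Choudhury, and Katsevich, 2025, henceforth NRK25) computes a saddlepoint approximation to this $p$-value instead. Theorem 2 of NRK25 justifies the substitution by showing that

$$p_{\mathrm{dCRT}}=p_{\mathrm{spaCRT}}\,(1+o_{\mathbb P}(1)). \tag{1}$$

Our purpose is to simplify the proof of that theorem.

### 1.1 Challenges: a random cutoff of unknown size

The theorem assumes that the test statistic tends to zero in probability, but puts no restriction on its rate or sign. A proof must therefore cover two regimes.

**Cutoffs far in the tail:** The $p$-values may decay faster than every power of $n$, so an absolute error of order $n^{-1/2}$ says nothing about (1).

**Cutoffs near the center:** The Lugannani–Rice formula contains a difference $1/\lambda-1/r$ whose two terms diverge as the cutoff approaches zero.

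### 1.2 Relevant literature

**Guarantees for the spaCRT.** NRK25 deduce (1) from a conditional saddlepoint theorem proved in a companion paper (Niu, Ray Choudhury, and Katsevich, 2024, henceforth NRK24). Following Robinson (1982), that paper tilts the summands, applies a normal approximation and tilts back. Along the way it develops tilting by a random parameter, a conditional Berry–Esseen inequality, and four sign relations and five convergence statements for $\lambda$ and $r$. It also invokes a conditional central limit theorem.

A later revision of NRK25 (Niu, Huang, Ray Choudhury, and Katsevich, henceforth NHRK) obtains a finite-sample bound from a large-deviation theorem of Sakhanenko (1991). Its authors verify Sakhanenko's hypothesis from Bernstein conditions and then bound the gap between his approximation and the Lugannani–Rice formula. This is the closest work to ours, and we share its plan of passing through an intermediate approximation. That route, however, imports the tail estimate. It also restricts the largest Bernstein scale, so it does not directly give the original theorem (Example 1).

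**Sharp large deviations.** Exponential tilting goes back to Cramér (1938), and writing the tilted expectation as an integral of interval probabilities is a device of Bahadur and Ranga Rao (1960). Fan, Grama, and Liu (2015) and Anade et al. (2020) combine tilting with the Berry–Esseen inequality to get explicit bounds for other tail approximations. Our inequality (11) has the form of Sakhanenko's estimate, as displayed in equation (2.16) of Fan, Grama, and Liu (2015). The order $n^{-1/2}$ of the correction term is familiar from classical saddlepoint theory (Jensen, 1995). We claim none of these ideas as new.

### 1.3 Our contributions

Our contribution is an arrangement of these ideas that needs very little machinery.

1. **Use one estimate twice.** An exact integral identity bounds $|1/\lambda-1/r|$ uniformly over both regimes of Section 1.1. This compares the Lugannani–Rice formula with $1-\Phi(r)$. The same difference governs the comparison of the true tail with $1-\Phi(r)$, so the Sakhanenko-type estimate follows in a few lines.

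2. **Use one moment bound.** An average of tilted third moments controls the saddlepoint, the correction term and the Berry–Esseen error. No sub-exponential tail bounds or Bernstein scales need to be computed.

3. **Avoid conditional limit theory.** As in NHRK, we prove an inequality for each fixed dataset. The randomness of the data enters only through three scalars at the end.

Section 2 recalls the two tests, Section 3 states the theorem, and Section 4 states the inequality behind it. The entire proof is in Appendices A, B and C.1. It uses no result from NRK24, NRK25 or NHRK, and no saddlepoint or large-deviation theorem.

### 1.4 Notation

Let $N$ be a standard normal variable with density $\phi$, distribution function $\Phi$ and quantiles $z_\alpha$, and put $\bar\Phi\equiv1-\Phi$. We write $V_n=\Omega_{\mathbb P}(1)$ when $\lim_{c\downarrow0}\limsup_n\mathbb P[|V_n|<c]=0$. The symbol $O_{\mathbb P}(R_n)$ means $R_n\cdot O_{\mathbb P}(1)$. Quantities in asymptotic statements need only be defined on events of probability tending to one.

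## 2 Background: dCRT and spaCRT

Let $f(x\mid\theta)=\exp(\theta x-A(\theta))h(x)$ be an exponential family whose natural parameter space is $\mathbb R$. Let $\widehat\theta_{n,x}(\cdot)$ and $\widehat\mu_{n,y}(\cdot)$ be arbitrary fits, computed from the data, of the natural parameter of $\mathbf X\mid\mathbf Z$ and the mean of $\mathbf Y\mid\mathbf Z$. Suppressing the index $n$ on individual observations, set

$$\theta_i\equiv\widehat\theta_{n,x}(Z_i),\qquad a_i\equiv Y_i-\widehat\mu_{n,y}(Z_i),\qquad T_n\equiv\frac1n\sum_{i=1}^n a_i\,(X_i-A'(\theta_i)).$$

Given the data, the dCRT draws $\widetilde X_i\sim f(\cdot\mid\theta_i)$ independently. With unlimited resamples, its $p$-value is

$$p_{\mathrm{dCRT}}\equiv\mathbb P\Big[\frac1n\sum_{i=1}^nW_i\ge T_n\ \Big|\ X,Y,Z\Big],\qquad W_i\equiv a_i\,(\widetilde X_i-A'(\theta_i)). \tag{2}$$

The conditional cumulant-generating functions of the $W_i$ have average

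$$K_n(s)\equiv\frac1n\sum_{i=1}^n\{A(\theta_i+a_is)-A(\theta_i)-a_isA'(\theta_i)\}.$$

The spaCRT solves the saddlepoint equation $K_n'(\hat s_n)=T_n$, computes

$$\lambda_n\equiv\hat s_n\sqrt{nK_n''(\hat s_n)},\qquad r_n\equiv\operatorname{sgn}(\hat s_n)\sqrt{2n(\hat s_nT_n-K_n(\hat s_n))}, \tag{3}$$

and reports the formula of Lugannani and Rice (1980):

$$p_{\mathrm{spaCRT}}\equiv\bar\Phi(r_n)+\phi(r_n)\Big\{\frac1{\lambda_n}-\frac1{r_n}\Big\}. \tag{4}$$

NRK25 include a fallback for a negative radicand in $r_n$. By convexity, it is never needed at a solution of the saddlepoint equation. When $\hat s_n=0$, the term in braces may be read as $0$, as in NRK24, or as its limit $-K_n'''(0)/(6\sqrt n\,K_n''(0)^{3/2})$, as in NHRK. Our proof covers both conventions.

## 3 General theory of the spaCRT

The following is Theorem 2 of NRK25, with a rate added to its conclusion.

**Theorem 1** (Approximation accuracy). *Assume that, for some $S>0$, at least one of the following holds:*

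$$\max_i|\theta_i|=O_{\mathbb P}(1),\quad \max_i|\widehat\mu_{n,y}(Z_i)|=O_{\mathbb P}(1),\quad |Y_i|\le S\ \text{ a.s. for all } i,n; \tag{CSE}$$

$$\frac1n\sum_{i=1}^na_i^4=O_{\mathbb P}(1),\quad |\widetilde X_i|\le S\ \text{ a.s. for all } i,n. \tag{CCS}$$

*Assume also that*

$$|\theta_i|<\infty\ \text{ and }\ |\widehat\mu_{n,y}(Z_i)|<\infty\quad\text{a.s. for all } i,n; \tag{5}$$

$$v_n\equiv\frac1n\sum_{i=1}^na_i^2A''(\theta_i)=\Omega_{\mathbb P}(1); \tag{6}$$

$$T_n=o_{\mathbb P}(1). \tag{7}$$

*Then, with probability tending to one, the saddlepoint equation has exactly one real solution, this solution lies in $[-1/16,1/16]$, and $p_{\mathrm{spaCRT}}>0$. Moreover,*

$$\frac{p_{\mathrm{dCRT}}}{p_{\mathrm{spaCRT}}}-1=O_{\mathbb P}\big(n^{-1/2}+|T_n|\big)=o_{\mathbb P}(1). \tag{8}$$

**Remark 1** (Comments on the assumptions). The proof uses the moment condition in (CCS) only through the weaker bound $\frac1n\sum_i|a_i|^3=O_{\mathbb P}(1)$.

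The equivalence of the two tests, which is Theorem 3 of NRK25, follows from the same estimates.

**Corollary 1** (Asymptotic equivalence). *In the setting of Theorem 1, fix $\alpha\in(0,1)$ and put $G_n\equiv T_n\sqrt{n/v_n}$. If $\lim_{\varepsilon\downarrow0}\limsup_n\mathbb P[|G_n-z_{1-\alpha}|\le\varepsilon]=0$, then*

$$\mathbb P\big[\mathbb 1(p_{\mathrm{spaCRT}}\le\alpha)=\mathbb 1(p_{\mathrm{dCRT}}\le\alpha)\big]\to1.$$

Theorem 1 allows large residuals to coexist with a slowly vanishing statistic. The next example shows that this case can fall outside the bound of NHRK, which is designed for growing sparsity.

**Example 1** (Unbounded residuals). Let $\mathbf X\sim\mathrm{Ber}(1/2)$ and $\mathbf Y=N+\tau_n\mathbf X$, where $N$ is independent of $\mathbf X$ and $\tau_n=(\log n)^{-1/4}$. Take both fits to be zero. Then $v_n=1/4+o_{\mathbb P}(1)$ and $T_n=\tau_n/4+O_{\mathbb P}(n^{-1/2})$, so Theorem 1 applies through (CCS).

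Theorem 1 of NHRK requires $\max_ib_i\,|T_n|/v_n$ to be at most a universal constant, where $b_i$ is a Bernstein scale for $W_i$. The fourth-moment case of their Bernstein condition forces $b_i\ge|Y_i|/\sqrt{48}$. Since $\max_i|Y_i|$ has order $\sqrt{\log n}$, their ratio diverges in probability.

## 4 A finite-sample bound for independent summands

This section involves no conditioning and no limits. Let $W_1,\dots,W_n$ be independent and centered, with moment-generating functions finite on an open interval $J\supset[-1,1]$. Write $\overline W$ for their average. For $s\in J$, define

$$K(s)\equiv\frac1n\sum_{i=1}^n\log\mathbb E[e^{sW_i}],\qquad \frac{d\mathbb P_s}{d\mathbb P}\equiv e^{n(s\overline W-K(s))}.$$

Suppose $v\equiv K''(0)>0$, and let $B<\infty$ satisfy

$$\frac1n\sum_{i=1}^n\mathbb E_s\big|W_i-\mathbb E_sW_i\big|^3\le B\qquad\text{for all }|s|\le1. \tag{9}$$

For a cutoff $x\in\mathbb R$, put

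$$p\equiv\mathbb P[\overline W\ge x],\qquad \delta\equiv\frac{B}{(v/2)^{3/2}\sqrt n},\qquad \eta\equiv\delta\Big(1+2|x|\sqrt{n/v}\Big).$$

Given a solution $\hat s$ of $K'(s)=x$, define $\lambda$, $r$ and $\hat p$ by (3) and (4), with $(K,x)$ in place of $(K_n,T_n)$.

**Proposition 1** (Finite-sample accuracy). *If $|x|\le v/2$ and $\eta\le1$, then $K'(s)=x$ has a unique solution $\hat s\in J$. It satisfies $|\hat s|\le2|x|/v$, and*

$$|\hat p-\bar\Phi(r)|\le\tfrac16\,\delta\,\phi(r), \tag{10}$$

$$|p-\bar\Phi(r)|\le3\,\delta\,\phi(r). \tag{11}$$

*Moreover, $\hat p>0$ and $|p/\hat p-1|\le4\eta$.*

**Remark 2** (Why one estimate suffices). For $x>0$, both $p$ and $\bar\Phi(r)$ equal $e^{-r^2/2}$ times an average, over $y>0$, of interval probabilities. The intervals are $[0,y/\lambda]$ for the standardized tilted sum and $[0,y/r]$ for $N$. Their endpoints differ by $y(1/\lambda-1/r)$, so the bound that proves (10) also drives (11). Both inequalities keep their form on passing to the complementary tail, which takes care of negative cutoffs.

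**Remark 3** (General conditional summands). Applied to regular conditional distributions, Proposition 1 also gives Theorem 1 of NRK24, by the last paragraph of Appendix C.1. If $|W_i|\le\nu_i$, take $B=\frac8n\sum_i\nu_i^3$. If $\mathbb P[|W_i|\ge t]\le Ce^{-\beta t}$, rescale so that $\beta=2$. Since $\mathbb E[e^{sW_i}]\ge1$, each term in (9) is then at most $8\,\mathbb E[|W_i|^3e^{|W_i|}]\le96\,C$.

## 5 Discussion

The accuracy of the spaCRT rests on three facts about the data: the resampling variance stays away from zero, the tilted third moments are bounded on average, and the statistic tends to zero.

Like the original theorem, our result is a first-order statement. The correction term in (4) is absorbed into the error, and (11) gives $\bar\Phi(r_n)$ the same guarantee (8). The proof therefore does not explain any gain from that correction, which would require finer information about the resampling distribution.

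## References

Anade, D., J.-M. Gorce, P. Mary, and S. M. Perlaza (2020). "An upper bound on the error induced by saddlepoint approximations—Applications to information theory". In: *Entropy* 22. arXiv:2007.05319.

Bahadur, R. R. and R. Ranga Rao (1960). "On deviations of the sample mean". In: *Annals of Mathematical Statistics* 31, pp. 1015–1027.

Cramér, H. (1938). "Sur un nouveau théorème-limite de la théorie des probabilités". In: *Actualités Scientifiques et Industrielles* 736, pp. 5–23.

Fan, X., I. Grama, and Q. Liu (2015). "Sharp large deviation results for sums of independent random variables". In: *Science China Mathematics* 58. arXiv:1206.2592.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*. Vol. II, 2nd ed. Wiley.

Jensen, J. L. (1995). *Saddlepoint Approximations*. Oxford University Press.

Liu, M., E. Katsevich, L. Janson, and A. Ramdas (2022). "Fast and powerful conditional randomization testing via distillation". In: *Biometrika* 109.2, pp. 277–293.

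Lugannani, R. and S. Rice (1980). "Saddle point approximation for the distribution of the sum of independent random variables". In: *Advances in Applied Probability* 12.2, pp. 475–490.

Niu, Z., Z. Huang, J. Ray Choudhury, and E. Katsevich. "Saddlepoint approximations for plug-in resampling". Later version of arXiv:2407.08911.

Niu, Z., J. Ray Choudhury, and E. Katsevich (2024). "The saddlepoint approximation for averages of conditionally independent random variables". arXiv:2407.08915.

Niu, Z., J. Ray Choudhury, and E. Katsevich (2025). "Computationally efficient and statistically accurate conditional independence testing with spaCRT". Manuscript dated March 27, 2025.

Robinson, J. (1982). "Saddlepoint approximations for permutation tests and confidence intervals". In: *Journal of the Royal Statistical Society, Series B* 44.1, pp. 91–101.

Sakhanenko, A. I. (1991). "Estimates of Berry–Esseen type for the probabilities of large deviations". In: *Siberian Mathematical Journal* 32.4, pp. 647–656.

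Shevtsova, I. G. (2013). "On the absolute constants in the Berry–Esseen inequality and its structural and nonuniform improvements". In: *Informatika i Ee Primeneniya* 7.1, pp. 124–125.

## A Probability theory preliminaries

**Lemma 1** (Berry–Esseen inequality; Feller, 1971, Section XVI.5, with the constant from Shevtsova, 2013). *Let $U=\sum_i\xi_i$ be a finite sum of independent centered variables with $\operatorname{Var}[U]=1$, and let $L\equiv\sum_i\mathbb E|\xi_i|^3$. Then $\sup_t|\mathbb P[U\le t]-\Phi(t)|\le0.56\,L$.*

Taking one-sided limits and differences, we get, for every interval $I$ with or without its endpoints,

$$|\mathbb P[U\in I]-\mathbb P[N\in I]|\le1.12\,L. \tag{12}$$

Any absolute constant here would suffice for Theorem 1.

**Tilted moments.** In the setting of Section 4, the density of $\mathbb P_s$ factorizes, so the $W_i$ remain independent under $\mathbb P_s$. Differentiating under the expectation shows that $K$ is smooth on $J$, with

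$$K'(s)=\mathbb E_s\overline W,\qquad K^{(j)}(s)=\frac1n\sum_{i=1}^n\mathbb E_s(W_i-\mathbb E_sW_i)^j\quad(j=2,3). \tag{13}$$

Likewise, $A$ is smooth and the fourth central moment of $f(\cdot\mid\theta)$ is $A^{(4)}(\theta)+3A''(\theta)^2$.

**A normal tail bound.** We use the standard inequality

$$\phi(t)\le(1+|t|)\,\bar\Phi(t),\qquad t\in\mathbb R. \tag{14}$$

For $t<0$ it holds because $\phi(t)<1/2<\bar\Phi(t)$. For $t\ge0$, integrate $-\frac{d}{du}\frac{\phi(u)}{1+u}=\phi(u)\frac{1+u+u^2}{(1+u)^2}\le\phi(u)$ over $[t,\infty)$.

## B Proof of Proposition 1

**Solving the saddlepoint equation.** Since $v>0$, some $W_i$ is nonconstant under $\mathbb P$, and hence under every $\mathbb P_s$. Thus $K''>0$ on $J$, and there is at most one solution.

Put $\rho\equiv2|x|/v\le1$. From $4\sqrt2\,B|x|/v^2\le\eta\le1$ we get $B\rho\le v/2$. By (9) and (13),

$$|K'''|\le B\quad\text{and}\quad K''\ge v-B\rho\ge v/2\qquad\text{on }[-\rho,\rho]. \tag{15}$$

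As $K'(0)=0$, it follows that $K'(-\rho)\le-|x|$ and $K'(\rho)\ge|x|$. So a solution $\hat s\in[-\rho,\rho]$ exists, and it has the sign of $x$. Jensen's inequality gives $K\ge0$, whence

$$r^2\le2n\hat sx\le4nx^2/v. \tag{16}$$

**Proof of (10).** If $x=0$, then $r=0$, and (10) holds under either convention because $|K'''(0)|\le B$. Let $x\ne0$. The functions $2(sK'(s)-K(s))$ and $s^2K''(s)$ vanish at zero. Their derivatives are $2sK''(s)$ and $2sK''(s)+s^2K'''(s)$, so

$$r^2=2n\int_0^{\hat s}sK''(s)\,ds,\qquad \lambda^2-r^2=n\int_0^{\hat s}s^2K'''(s)\,ds.$$

By (15), both $|\lambda|$ and $|r|$ are at least $|\hat s|\sqrt{nv/2}$, and $|\lambda^2-r^2|\le nB|\hat s|^3/3$. Since $\lambda$ and $r$ have the same sign,

$$\Big|\frac1\lambda-\frac1r\Big|=\frac{|\lambda^2-r^2|}{|\lambda|\,|r|\,(|\lambda|+|r|)}\le\frac{nB|\hat s|^3/3}{2|\hat s|^3(nv/2)^{3/2}}=\frac\delta6. \tag{17}$$

This proves (10).

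**Proof of (11).** Let $U\equiv\sqrt n\,(\overline W-x)/\sqrt{K''(\hat s)}$. Under $\mathbb P_{\hat s}$, this is a sum of independent centered variables with total variance one. By (9) and (15), inequality (12) applies to it with $L\le\delta$. If $x=0$, then $\mathbb P_{\hat s}=\mathbb P$ and $|p-1/2|\le1.12\,\delta\le3\delta\phi(0)$, as required.

Suppose $x>0$, so that $\lambda,r>0$. The definitions give $d\mathbb P/d\mathbb P_{\hat s}=e^{-r^2/2}e^{-\lambda U}$, and similarly $\phi(r+u)=e^{-r^2/2}e^{-ru}\phi(u)$. For $c>0$ we have $e^{-cu}\mathbb 1(u\ge0)=\int_0^\infty e^{-y}\,\mathbb 1(0\le u\le y/c)\,dy$. Therefore

$$\begin{aligned}
e^{r^2/2}\,p&=\mathbb E_{\hat s}\big[e^{-\lambda U}\mathbb 1(U\ge0)\big]=\int_0^\infty e^{-y}\,\mathbb P_{\hat s}[0\le U\le y/\lambda]\,dy,\\
e^{r^2/2}\,\bar\Phi(r)&=\mathbb E\big[e^{-rN}\mathbb 1(N\ge0)\big]=\int_0^\infty e^{-y}\,\mathbb P[0\le N\le y/r]\,dy.
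\end{aligned}$$

By (12) and (17), the two probabilities on the right differ by at most

$$1.12\,\delta+|\Phi(y/\lambda)-\Phi(y/r)|\le1.12\,\delta+\frac{y\,\delta}{6\sqrt{2\pi}}.$$

Integrating against $e^{-y}$ yields

$$|p-\bar\Phi(r)|\le\big(1.12\sqrt{2\pi}+\tfrac16\big)\,\delta\,\phi(r)\le3\,\delta\,\phi(r).$$

The same calculation with $U>0$ in place of $U\ge0$ gives this bound for $\mathbb P[\overline W>x]$.

If $x<0$, apply this strict version to the variables $-W_i$ and the cutoff $-x$. The reflection preserves $v$ and $B$ and changes $r$ to $-r$. We obtain $|(1-p)-\bar\Phi(-r)|\le3\delta\phi(r)$, which is (11).

**Passing to relative error.** By (14) and (16),

$$\delta\,\phi(r)\le\delta\,(1+|r|)\,\bar\Phi(r)\le\eta\,\bar\Phi(r).$$

Since $\eta\le1$, inequality (10) gives $\hat p\ge\frac56\bar\Phi(r)>0$. Adding (10) and (11), we conclude that $|p-\hat p|\le\frac{19}6\,\eta\,\bar\Phi(r)\le4\eta\,\hat p$. $\square$

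## C Proof of results in Section 3

### C.1 Proof of Theorem 1

Fix a dataset for which all $\theta_i$ and $a_i$ are finite. By (5), this excludes only a null set. Under the resampling law, the $W_i$ in (2) are independent and centered. We are thus in the setting of Section 4, with

$$J=\mathbb R,\quad K=K_n,\quad v=v_n,\quad x=T_n,\quad p=p_{\mathrm{dCRT}},\quad \hat p=p_{\mathrm{spaCRT}}.$$

Under $\mathbb P_s$, the variable $\widetilde X_i$ has law $f(\cdot\mid\theta_i+a_is)$. We first show that (9) holds with some $B_n=O_{\mathbb P}(1)$.

**Verification of (9) under (CSE).** Let $M_n\equiv\max_i(|\theta_i|+|a_i|)$, which is $O_{\mathbb P}(1)$. For $|s|\le1$ we have $|\theta_i+a_is|\le M_n$. Using $|u|^3\le1+u^4$, we may take

$$B_n\equiv M_n^3\max_{|\theta|\le M_n}\big\{1+A^{(4)}(\theta)+3A''(\theta)^2\big\}.$$

This is a fixed, finite, nondecreasing function of $M_n$, so it is $O_{\mathbb P}(1)$.

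**Verification of (9) under (CCS).** For almost every dataset, each law $f(\cdot\mid\theta_i)$ is concentrated on $[-S,S]$, and so are its tilts. Hence $|W_i-\mathbb E_sW_i|\le2S|a_i|$, and we may take

$$B_n\equiv\frac{8S^3}{n}\sum_{i=1}^n|a_i|^3\le8S^3\Big(1+\frac1n\sum_{i=1}^na_i^4\Big)=O_{\mathbb P}(1).$$

**Conclusion.** Let $\delta_n$ and $\eta_n$ be the corresponding values of $\delta$ and $\eta$. By (6) and (7),

$$\eta_n=\frac{B_n}{(v_n/2)^{3/2}}\Big(\frac1{\sqrt n}+\frac{2|T_n|}{\sqrt{v_n}}\Big)=O_{\mathbb P}\big(n^{-1/2}+|T_n|\big)=o_{\mathbb P}(1),$$

and the event $\mathcal E_n\equiv\{v_n>0,\ |T_n|\le v_n/32,\ \eta_n\le1\}$ has probability tending to one. On $\mathcal E_n$, Proposition 1 gives a unique real saddlepoint, together with

$$|\hat s_n|\le\frac{2|T_n|}{v_n}\le\frac1{16},\qquad p_{\mathrm{spaCRT}}>0,\qquad \Big|\frac{p_{\mathrm{dCRT}}}{p_{\mathrm{spaCRT}}}-1\Big|\le4\eta_n.\qquad\square$$

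### C.2 Proof of Corollary 1

Work on $\mathcal E_n$. Applying (12) without tilting gives $|p_{\mathrm{dCRT}}-\bar\Phi(G_n)|\le1.12\,\delta_n$. Together with (10) and (11), this puts both $p$-values within $3\delta_n$ of $\bar\Phi(G_n)$. If the tests disagree, then $\alpha$ lies between the two $p$-values, so $|\bar\Phi(G_n)-\alpha|\le3\delta_n$.

For fixed $\varepsilon>0$, the quantity $|\bar\Phi(t)-\alpha|$ is bounded away from zero on $\{t:|t-z_{1-\alpha}|>\varepsilon\}$. Since $\delta_n=o_{\mathbb P}(1)$,

$$\limsup_n\mathbb P[\text{the tests disagree}]\le\limsup_n\mathbb P[|G_n-z_{1-\alpha}|\le\varepsilon].$$

Letting $\varepsilon\downarrow0$ finishes the proof. $\square$
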